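\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\F}{\mathcal{F}_k}

\begin{document}

\title{Exact Non-Gaussian Distributions under a Gaussian Process Measure: What Is Attainable and at What Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies stationary processes on $\R^d$ whose law on bounded regions is absolutely continuous with respect to a Gaussian process of Mat\'ern type with smoothness $\nu$. Leaving aside the case $d=\nu=1$, we show that their marginal distributions are exactly those with a lower semicontinuous density. For $0<\nu<1$, we determine, up to constants, the least Kullback-Leibler divergence per unit volume at which a given marginal can be attained: it is an explicit Fisher information of order $d/(2\nu)$. This is a counterpart of the Donsker-Varadhan formula for the Ornstein-Uhlenbeck process that holds in every dimension and requires no Markov property. When the set on which the density is positive is an interval, both results are achieved by mixing processes. Finally, the Student-t, skew-normal, skew-t and copula families that the Poisson-Gaussian mixture process targets in a limit are, for Mat\'ern correlations, realized exactly at all sets of locations separated by a prescribed distance.
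\end{abstract}

\section{Introduction}

Most geostatistical models start from a Gaussian process (GP), usually one with a Mat\'ern covariance function. The local behavior of such a process is well understood and is governed by a single smoothness parameter. Its marginal distribution, however, is often wrong for the data, which may be skewed, heavy-tailed or confined to an interval. One would like to change the distribution and keep the local behavior.

The usual constructions achieve only part of this. Prescribing the finite-dimensional distributions (FDDs) may fail to define a process \citep{mahmoudian}. Transformations of GPs \citep{deoliveira,bevilacqua,bucher} are always valid, but they rescale the small oscillations of the paths by a random factor. Driving the model by non-Gaussian noise \citep{bolin} also changes the paths. \citet{genton} observed a further difficulty: several skewed and heavy-tailed models are not ergodic, and their parameters cannot be recovered from one realization. The remedy they suggest uses independent variables at every location, at the expense of path continuity.

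\citet{pogamp} proposed a different principle. Their Poisson-Gaussian mixture process (POGAMP) takes non-Gaussian values at the points of a Poisson process and is conditionally Gaussian elsewhere. Its law is absolutely continuous with respect to a base GP, so it has every almost sure property of that GP, and the authors give a formula for the Kullback-Leibler divergence between the two. The target distribution, however, is sought only as a limit, when the Poisson intensity tends to infinity. Absolute continuity need not survive that limit and the divergence need not stay bounded. Two questions therefore remain. Which distributions can be attained exactly under absolute continuity? And how large must the divergence be?

The second question has a classical answer in one case. For the Ornstein-Uhlenbeck process on the line, the least divergence per unit length among stationary processes with marginal $\pi$ is a multiple of the Fisher information of $\pi$ relative to the normal law \citep{dv75,dv83}. The proof uses the generator of the process. For other stationary GPs, the same variational quantity arises in the large deviation theory of \citet{dv85} and \citet{bryc}, but explicit expressions are hard to find \citep[see][]{leon}. Exact orders are known for particular events, such as small balls \citep{lishao} and large local times \citep{chen}. To our knowledge, the literature does not describe the marginals of finite cost even for the exponential covariance in the plane.

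This paper has three main results: (1) a characterization of the attainable marginals; (2) for every dimension and every smoothness $\nu<1$, matching upper and lower bounds on the divergence, with no regularity assumption on the marginal; (3) exact, continuous and ergodic versions, at separated locations, of the four families of FDDs considered by \citet{pogamp}. The second is the central one. Its lower bound applies to any process, including every POGAMP, and its upper bound is attained by a mixing process whenever $\{\pi>0\}$ is an interval.

The proofs split the GP into independent layers, one for each spatial scale, and compare the field with a one-dimensional process in which scale plays the role of time. Measuring entropy by the energy of an adapted drift goes back to \citet{follmer}, and \citet{barashkov} use such drifts along scales. We also use the transportation inequality of \citet{talagrand}, the finite-range decomposition of \citet{bauerschmidt}, a stopping scale in the spirit of \citet{fefferman}, and an iterated kernel correction related to that of \citet{kruijer}.

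Section 2 states the results and discusses their consequences for modeling. Section 3 describes the construction and states the supporting lemmas. Appendix A contains the proofs and Appendix B works out examples.

\section{Processes dominated by a Gaussian process}

\subsection{Attainable marginal distributions}

We write $a\asymp b$ when $ca\le b\le Ca$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the base GP, and they may change from line to line.

\begin{defn}\label{def:base}
\textbf{Base GP}. The base GP is a centered stationary Gaussian process $G$ on $\R^d$ with unit variance, continuous paths and spectral density
\[
\gamma(\xi)\asymp(1+|\xi|)^{-d-2\nu},\qquad \nu>0.
\]
For a compact set $S$, its law on $C(S)$ is denoted by $\mathcal G_S$.
\end{defn}

This includes all Mat\'ern processes. The exponential covariance corresponds to $\nu=1/2$.

\begin{defn}\label{def:dom}
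\textbf{Dominated process}. A stationary process $Y$ on $\R^d$ with continuous paths is dominated if its law $\mathcal P_S$ on $C(S)$ satisfies $\mathcal P_S\ll\mathcal G_S$ for every cube $S$. Its marginal is the law of $Y(0)$.
\end{defn}

Mixing is meant in the sense of ergodic theory: an event and a distant translate of another event are asymptotically independent. It implies ergodicity.

\begin{thm}\label{thm:marg}
\textbf{Characterization of the marginals}.
\begin{itemize}
\item[i)] Every lower semicontinuous probability density $\pi:\R\to[0,\infty]$ is the marginal density of a dominated process. If $\{\pi>0\}$ is an interval, the process can be chosen to be mixing.
\item[ii)] If $(d,\nu)\ne(1,1)$, the marginal of every dominated process has a lower semicontinuous density.
\end{itemize}
\end{thm}

Thus a process can have all the local almost sure properties of a Mat\'ern GP and a marginal that is exactly uniform, exponential or Cauchy. Some connectedness is needed for mixing. If the support of $\pi$ has a gap, a continuous path stays on one side of it, and the process is not ergodic.

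\subsection{The Kullback-Leibler cost of a marginal}

Set
\[
k=\frac{d}{2\nu},
\]
and let $H^k$ be the Sobolev space on $\R$ with norm $\|v\|_{H^k}=\|(1-\partial^2)^{k/2}v\|_2$.

\begin{defn}\label{def:F}
\textbf{Fisher information of order $k$}. For a probability density $\pi$, define
\begin{equation}\label{eq:F}
\F(\pi)=\int y^2\pi(y)\,dy+\|\sqrt\pi\|_{H^k}^2+\mathbf 1_{\{k>1\}}\int\big|(\pi^{1/(2k)})'\big|^{2k}\,dy .
\end{equation}
Derivatives are understood in the sense of distributions. We set $\F=\infty$ for laws without a density.
\end{defn}

Note that $\F\ge1$. When finite, the last integral is a multiple of $\int|\pi'/\pi|^{2k}\pi$, the moment of the score studied by \citet{lions} and \citet{bobkov}.

\begin{thm}\label{thm:kl}
\textbf{Sharp order of the divergence}.
\begin{itemize}
\item[i)] Let $\nu>0$, let $S$ be compact with volume $|S|>0$, and let $\mathcal P$ be any law on $C(S)$. Let $\pi$ be the law, under $\mathcal P$, of the value at an independent uniform location in $S$. Then
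\[
\KL(\mathcal P\parallel\mathcal G_S)\ge|S|\,\big(c\,\F(\pi)-1\big).
\]
\item[ii)] Let $0<\nu<1$ and $\F(\pi)<\infty$. There is a dominated process with marginal $\pi$ such that, for every cube $S$ of side at least one,
\[
\KL(\mathcal P_S\parallel\mathcal G_S)\le C\,|S|\,\F(\pi).
\]
The density $\pi$ has a continuous version. If $\{\pi>0\}$ is an interval for this version, the process can be chosen to be mixing.
\end{itemize}
\end{thm}

Define the cost $\mathcal I(\pi)$ as the infimum, over stationary processes with continuous paths and marginal $\pi$, of
\[
\limsup_{L\to\infty}L^{-d}\,\KL\big(\mathcal P_{[0,L]^d}\parallel\mathcal G_{[0,L]^d}\big).
\]
For $0<\nu<1$ and every law $\pi$ on $\R$, Theorem \ref{thm:kl} gives
\begin{equation}\label{eq:main}
1+\mathcal I(\pi)\asymp\mathcal F_{d/(2\nu)}(\pi).
\end{equation}

For the Ornstein-Uhlenbeck process, $k=1$ and the Donsker-Varadhan formula makes $\mathcal I(\pi)$ a multiple of $\int|(\sqrt\pi)'|^2+\frac14\int y^2\pi-\frac12$, in agreement with \eqref{eq:main}. For a fixed density of finite cost compressed by a factor $\ell\to0$, formula \eqref{eq:main} gives the small ball order $\ell^{-d/\nu}$. The last term of \eqref{eq:F} has no analogue in the classical case, and Appendix B shows that it cannot be omitted in general.

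\subsection{Exact finite-dimensional distributions}

The construction behind Theorem \ref{thm:marg} can be carried out conditionally on a latent process. This allows joint distributions to be prescribed. Call a set of locations $\Delta$-separated if its pairwise distances are at least $\Delta$.

\begin{thm}\label{thm:fdd}
\textbf{Exact hierarchical models}. Let $G$ be a Mat\'ern process and let $\Delta>0$. Let $\Theta$ be a stationary process with values in $\R^q$ and $C^\infty$ paths. Let $p(y\mid\theta)$ be a conditional density that is lower semicontinuous in $(y,\theta)$ and positive exactly on $\Omega\times\R^q$, where $\Omega$ is an open interval. Then there is a dominated process $Y$, jointly stationary with $\Theta$, with the following property. For all $\Delta$-separated $s_1,\dots,s_r$, the variables $Y(s_i)$ are conditionally independent given $\Theta$, with densities $p(\cdot\mid\Theta(s_i))$. If $\Theta$ is mixing, so is $Y$.
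\end{thm}

\begin{cor}\label{cor:fam}
\textbf{Exact versions of the standard families}. Let $G$ and $\Xi$ be centered Mat\'ern processes with unit variance and arbitrary range and smoothness parameters. Let $f$ be the family of FDDs of either
\begin{itemize}
\item[a)] $A_s+B_s\Xi(s)$, where the pairs $(A_s,B_s)$ are i.i.d.\ and independent of $\Xi$, with $B_s>0$; or
\item[b)] $H^{-1}(\Phi(\Xi(s)))$, where $\Phi$ is the standard normal c.d.f.\ and the c.d.f.\ $H$ has a lower semicontinuous density that is positive exactly on an interval.
\end{itemize}
For every $\Delta>0$, there is a mixing dominated process whose distribution at every finite $\Delta$-separated set of locations is exactly $f$.
\end{cor}

Case a) contains the Student-t, skew-normal and skew-t families of \citet{genton} used by \citet{pogamp}, and case b) is their Gaussian copula family. A single process serves for all separated sets, whatever their size. Separation cannot be dropped in case a), because those three families are not continuous in probability.

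\subsection{Model specification and identifiability}

The law of a mixing process is determined by one realization on $\R^d$. In Corollary \ref{cor:fam}, every parameter identified by the FDDs at separated locations is therefore identified from one realization on a growing domain. Identifiability, path continuity, absolute continuity and an exact likelihood can all hold together: it suffices to take $\Delta$ below the smallest distance between observations.

Theorem \ref{thm:kl} shows that the marginal and the base GP cannot be chosen independently if the divergence is to be finite. For $0<\nu<1$, the calculations in Appendix B give the following.
\begin{center}
\begin{tabular}{ll}
\hline
Marginal & Cost $\mathcal I(\pi)$\\
\hline
Student-t or skew-t & finite if and only if the variance is finite\\
Skew-normal with shape $a$ & of order $|a|^{d/\nu-1}$ as $|a|\to\infty$\\
Gamma with shape $a$ & finite if and only if $a>d/\nu$\\
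Laplace & finite if and only if $d<3\nu$\\
\hline
\end{tabular}
\end{center}
With the exponential covariance in the plane, for example, a gamma marginal needs shape greater than four, and a Laplace marginal has infinite cost.

These restrictions also apply to approximations. Sets of laws with bounded divergence from $\mathcal G_S$ are weakly compact. By Theorem \ref{thm:kl} i), if the marginals of a sequence of POGAMPs with base $G$ converge to a law with $\F=\infty$, then their divergences tend to infinity.

Three limitations should be noted. For $\nu\ge1$ we prove only the lower bound in \eqref{eq:main}. For $d=\nu=1$ we prove only part i) of Theorem \ref{thm:marg}. Finally, Theorems \ref{thm:marg} and \ref{thm:kl} do not prescribe the covariance function or the rate of mixing.

\section{Construction}

\subsection{Layers of the base GP}

Put $\alpha=\nu+d/2$ and $\sigma_j=2^{-\nu j}$ for real $j\ge0$, so that
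\[
\sigma_j^{-2k}=2^{dj}=2^{2\alpha j}\sigma_j^2 .
\]
Fix integers $m\ge2\alpha$ and $n_0>k$, and let $\phi_t$ denote the $N(0,t)$ law or its density.

We write $G=\sum_{j\ge0}G_j$, where the layers $G_j$ are independent, centered, stationary GPs with $C^\infty$ paths. Their spectral densities $\gamma_j$ are required to satisfy
\begin{equation}\label{eq:layers}
\Gamma_j:=\sum_{i\ge j}\gamma_i\asymp(2^j+|\xi|)^{-2\alpha},\qquad
E|\partial^\beta G_j(s)|^2\le C_\beta\,\sigma_j^2\,4^{j|\beta|}.
\end{equation}
The series converges locally uniformly, almost surely, by the It\^o-Nisio theorem. With $v_j=\operatorname{Var}G_j(0)$, we have $t_j:=\sum_{i\ge j}v_i\asymp\sigma_j^2$. One valid choice is $\Gamma_j=\min(\gamma,2^{-2\alpha j}\sup\gamma)$, because $\gamma_j$ is then bounded by $C2^{-2\alpha j}$ and vanishes for $|\xi|>C2^j$.

For Theorem \ref{thm:fdd} we use a second choice, following \citet{bauerschmidt}. A Mat\'ern spectral density is a multiple of $\Lambda^{-2\alpha}$, where $\Lambda=(\varkappa^2+|\xi|^2)^{1/2}$. Take an even Schwartz function $\varphi\ge0$ with $\varphi(0)>0$ and Fourier transform supported in $[-1,1]$. Then
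\[
\gamma(\xi)=c\int_0^\infty t^{2\alpha-1}\varphi(t\Lambda)\,dt .
\]
By finite propagation speed for the Klein-Gordon equation, the covariance with spectral density $\varphi(t\Lambda)$ vanishes at distances $t$ and beyond. Assign $t\ge\Delta$ to $\gamma_0$, and $2^{-j}\Delta\le t<2^{1-j}\Delta$ to $\gamma_j$ for $j\ge1$. A change of variables gives \eqref{eq:layers}, with constants depending on $\Delta$. All layers with $j\ge1$ now have range at most $\Delta$.

For a function $D$ on $\R^d$, write
\[
[D]_j(s)=\sum_{|\beta|\le m}2^{-j|\beta|}|\partial^\beta D(s)|.
\]
The next two lemmas show that a correction made at scale $j$ costs $2^{2\alpha j}$ times its squared size, both from above and from below. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:drift}
\textbf{Cost of adapted corrections}. For $j\ge0$, let $D_j$ be a random $C^m$ function determined by $G_0,\dots,G_{j-1}$. Suppose that $Y=G+\sum_jD_j$ converges pointwise almost surely and has continuous paths. If $S$ is a cube and $S^+$ is the set of points within distance one of $S$, the law $\mathcal P_S$ of $Y$ satisfies
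\[
\KL(\mathcal P_S\parallel\mathcal G_S)\le C\sum_j2^{2\alpha j}\int_{S^+}E\,[D_j]_j^2(s)\,ds .
\]
\end{lemma}

\begin{lemma}\label{lem:line}
\textbf{Reduction to the line}. In the setting of Theorem \ref{thm:kl} i), suppose that $h=\KL(\mathcal P\parallel\mathcal G_S)/|S|$ is finite. There are laws $\mu_j$ on $\R$, with $\mu_0$ the point mass at zero and $\mu_j\to\pi$ weakly, such that
\[
\sum_j2^{2\alpha j}\,\mathcal W_2^2(\mu_{j+1},\mu_j*\phi_{v_j})\le Ch .
\]
\end{lemma}

\subsection{Bounded building blocks}

Let $\chi,\tau:\R\to[0,1]$ be smooth. Take $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$, and take $\tau$ even, equal to one on $[-1,1]$ and supported in $[-2,2]$. For real $J\ge1$, define
\[
G_j^J=\chi(j-J)\;G_j\;\tau\!\left(\frac{G_j}{(j-J+2)\sigma_j}\right),
\]
with $G_j^J=0$ when $j\le J-1$. This removes the layers coarser than $J$ and truncates the finer ones, less and less often as $j$ grows. Let $b_J$ be the law of $\sum_jG_j^J(0)$. For an integer $j\ge J$, let $\kappa_j=\kappa_j^J$ be the law of $\sum_{l\ge j}G_l^J(0)$. When $J$ is an integer, $\kappa_J=b_J$.

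\begin{lemma}\label{lem:block}
\textbf{Properties of the blocks}.
\begin{itemize}
\item[i)] The law $\kappa_j$ is symmetric, has variance at most $t_j$, is supported in $|y|\le C(j-J+1)\sigma_j$, and satisfies $|\widehat\kappa_j(\omega)|\le C_n(1+\sigma_j|\omega|)^{-n}$ for all $n$. The law $b_J$ is supported in $|y|\le C_0\sigma_J$ and has a smooth density with $|b_J^{(n)}|\le C_n'\sigma_J^{-n-1}$.
\item[ii)] Let $U$ and $J\ge1$ be smooth deterministic functions on $\R^d$. If the derivatives of $J$ of orders $1,\dots,m$ are bounded by $M$ at $s$, then
\[
\sum_j2^{2\alpha j}E\,[G_j^{J}-G_j]_j^2(s)\le C_M\,2^{dJ(s)} .
\]
The process
\begin{equation}\label{eq:block}
U(s)+\sum_jG_j^{J(s)}(s)
\end{equation}
has continuous paths, and its law on every cube $S$ is absolutely continuous with respect to $\mathcal G_S$.
\end{itemize}
\end{lemma}

To obtain a mixing process, we let $(U,J)$ move along a curve as the location varies. For an open interval $\Omega$, define the open connected set
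\[
\mathcal A_\Omega=\{(u,J):J>1,\ [u-C_0\sigma_J,u+C_0\sigma_J]\subset\Omega\}.
\]

\begin{lemma}\label{lem:curve}
\textbf{Mixtures along a curve}. Let $p$ be as in Theorem \ref{thm:fdd}, and take any layers satisfying \eqref{eq:layers}. There are a smooth curve $(u(r),J(r))_{r\ge0}$ in $\mathcal A_\Omega$ and a smooth function $\lambda>0$ on $[0,\infty)\times\R^q$ such that
\[
p(y\mid\theta)=\int_0^\infty b_{J(r)}(y-u(r))\,\lambda(r,\theta)\,dr .
\]
\end{lemma}

\subsection{Attaining the optimal divergence}

Lemma \ref{lem:curve} gives no control of the divergence. For Theorem \ref{thm:kl} ii), we use blocks only at the largest scale on which $\pi$ is regular. The finer structure of $\pi$ is then produced by small monotone maps, applied pointwise between consecutive layers. The following lemma identifies the scale.

\begin{lemma}\label{lem:scale}
\textbf{Local scale of a density}. Let $k>1/2$ and $\F(\pi)<\infty$. Take $\pi$ continuous and put $\Omega=\{\pi>0\}$. There is a $1$-Lipschitz function $\rho:\Omega\to(0,1]$ such that:
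\begin{itemize}
\item[i)] for $y\in\Omega$, we have $\pi\asymp\pi(y)$ on $[y-\rho(y),y+\rho(y)]$, and
$\|\pi(y+\rho(y)\,\cdot)\|_{H^k(-1,1)}\le C\pi(y)$;
\item[ii)] $\int_\Omega\pi\rho^{-2k}\le C\F(\pi)$.
\end{itemize}
\end{lemma}

Some parts of the curve have very little weight and yet must be crossed slowly. The last lemma provides a process that does so.

\begin{lemma}\label{lem:driver}
\textbf{A slowly varying uniform process}. Let $\varepsilon:[0,1)\to(0,1]$ be nonincreasing. There is a stationary mixing process $V$ with smooth paths, values in $[0,1)$ and uniform marginal, such that $|\partial^\beta V(s)|\le\varepsilon(V(s))$ for all $s$ and all $1\le|\beta|\le m$.
\end{lemma}

All statements are proved in Appendix A.

\appendix

\section{Proofs}

We use the chain rule, convexity, weak lower semicontinuity and the data processing inequality for $\KL$. We also use two standard facts about mixing. Stationary GPs with a spectral density and independently marked homogeneous Poisson processes are mixing. A translation-equivariant measurable function of countably many independent mixing processes is mixing.

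\begin{proof}[Proof of Lemma \ref{lem:drift}]
We may assume that the right-hand side is finite. The divergence on $C(S)$ is the supremum of the divergences of the FDDs. By lower semicontinuity, it is enough to bound the latter when only finitely many $D_j$ are nonzero. Multiplying by a cutoff that equals one on $S$, we may also assume that each $D_j$ is supported in $S^+$.

Distribute $D_j$ over the layers $i\ge j$ by defining
\[
\widehat h_i=\gamma_i\sum_{j\le i}\widehat D_j/\Gamma_j .
\]
Since $\widehat D_j$ is integrable, $\sum_ih_i=\sum_jD_j$ pointwise. The function $h_i$ is determined by $G_0,\dots,G_{i-1}$. Given these layers, the Cameron-Martin formula shows that the divergence of $G_i+h_i$ from $G_i$ is $c\int|\widehat h_i|^2/\gamma_i$. The variables $(G_l+h_l)_{l<i}$ are determined by the same layers. By convexity and the chain rule, the divergence of $(G_i+h_i)_{i\ge0}$ from $(G_i)_{i\ge0}$ is therefore at most
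\[
c\,E\sum_i\int\gamma_i\Big|\sum_{j\le i}\frac{\widehat D_j}{\Gamma_j}\Big|^2
=c\,E\sum_{j,l}\int\frac{\widehat D_j\overline{\widehat D_l}}{\Gamma_{\min(j,l)}} .
\]
Put $x_j=2^{\alpha j}\|[D_j]_j\|_2$. Since $m\ge2\alpha$, we have $\|\widehat D_j/\Gamma_j\|_2\le C2^{\alpha j}x_j$. Also, $\|\widehat D_l\|_2\le C2^{-\alpha l}x_l$. Hence the $(j,l)$ term is at most $C2^{-\alpha|j-l|}x_jx_l$ in modulus, and the double sum is at most $C\sum_jx_j^2$. Summing the layers and applying the data processing inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:line}]
Reweight the joint law of the layers by the density $(d\mathcal P/d\mathcal G_S)(\sum_jG_j)$. Under the new law, the series still converges almost surely and its sum has law $\mathcal P$. Let $K_j$ be the expected divergence of the new conditional law of $G_j$, given the earlier layers, from its original law. The chain rule gives $\sum_jK_j=|S|h$.

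The inequality of \citet{talagrand} states that a Gaussian measure $\mathcal N$ on a separable Hilbert space, with covariance operator $\Sigma$, satisfies $\mathcal W_2^2(\mathcal Q,\mathcal N)\le2\|\Sigma\|\KL(\mathcal Q\parallel\mathcal N)$ for every law $\mathcal Q$. On $L^2(S)$, the covariance operator of $G_j$ has norm at most $C\sup\gamma_j\le C2^{-2\alpha j}$. Conditionally on the earlier layers, we can thus couple $G_j$ with a field $G_j'$ that has the original Gaussian law, so that
\[
E\|G_j-G_j'\|_{L^2(S)}^2\le C2^{-2\alpha j}K_j .
\]
The field $G_j'$ is independent of the earlier layers. Let $s$ be an independent uniform location in $S$ and let $\mu_j$ be the new law of $\sum_{i<j}G_i(s)$. Adding $G_j(s)$ to this sum gives $\mu_{j+1}$, and adding $G_j'(s)$ gives $\mu_j*\phi_{v_j}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
\textbf{i)} The variable $G_j^J$ is an odd function of $G_j$, and its modulus is at most $\min(|G_j|,2(j-J+2)\sigma_j)$ for $j>J-1$. This gives the claims on symmetry, variance and support. Let $x=\sigma_j|\omega|\ge1$ and let $l\ge j$ be the largest integer with $\sigma_l\ge\sigma_jx^{-1/2}$. By independence and comparison with the untruncated layers,
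\begin{align*}
|\widehat\kappa_j(\omega)|\le|\widehat\kappa_l(\omega)|
&\le e^{-t_l\omega^2/2}+2\sum_{i\ge l}P\big(|G_i(0)|>(i-J+2)\sigma_i\big)\\
&\le e^{-cx}+Ce^{-c(\log x)^2}.
\end{align*}
This decays faster than any power of $x$. As $\kappa_{\lceil J\rceil}$ is a convolution factor of $b_J$, Fourier inversion gives the bounds on $b_J$.

\textbf{ii)} By \eqref{eq:layers}, every moment of $N_j=[G_j]_j(s)/\sigma_j$ is bounded uniformly in $j$. The chain rule gives
\begin{equation}\label{eq:Nj}
[G_j^J]_j(s)\le C_M\,\sigma_j(1+N_j)^{m+1}.
\end{equation}
If $j>J(s)$ and $|G_j(s)|<(j-J(s)+2)\sigma_j$, then $G_j^J-G_j$ vanishes near $s$. By the Cauchy-Schwarz inequality,
\[
E\,[G_j^J-G_j]_j^2(s)\le C_M\,\sigma_j^2\exp\{-c(j-J(s))_+^2\}.
\]
Multiplying by $2^{2\alpha j}$ and summing proves the estimate. The series in \eqref{eq:block} converges locally uniformly. Absolute continuity follows from Lemma \ref{lem:drift} with $D_0=U$ and $D_{j+1}=G_j^J-G_j$.
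\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
We work on $\Omega\times\R^q$. Choose continuous, compactly supported functions $0\le p_n<p$ that increase to $p$. At stage $n\ge0$ we extend the curve to $[0,2n+1]$ and add two nonnegative terms to $\lambda$. The resulting mixture $P_n$ will be continuous and will satisfy
\begin{equation}\label{eq:greedy}
p_n-2^{-n}\le P_n<p .
\end{equation}

Start with $P_{-1}=0$. The function $g=(p_n-P_{n-1})_+$ is continuous with compact support. The function $p-P_{n-1}-g$ is positive and lower semicontinuous, so it is bounded away from zero on a compact neighborhood of that support. Take a mollification $\tilde g\ge0$ of $g$ and a large $J_n$. The convolution $\tilde g*b_{J_n}$ in $y$ is supported in that neighborhood and is as close to $g$, uniformly, as we wish. Thus $P_{n-1}+\tilde g*b_{J_n}$ can be made to satisfy \eqref{eq:greedy}.

Let $I\subset\Omega$ be a compact interval whose interior contains the projection of the support of $\tilde g$. Increasing $J_n$ if needed, we have $I\times\{J_n\}\subset\mathcal A_\Omega$. Since $\mathcal A_\Omega$ is open and connected, the curve extends smoothly so as to traverse this segment at constant speed for $r\in[2n,2n+1]$. The first term added to $\lambda$ is $|I|\,\tilde g(u(r),\theta)$ on this range of $r$. Its contribution to the mixture is $\tilde g*b_{J_n}$.

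The second term is $\lambda_n(r)\epsilon_n(\theta)$, where $\lambda_n\ge0$ is smooth and positive exactly on $(2n-2,2n+1)\cap[0,\infty)$. By Lemma \ref{lem:block}, the mixture with weight $\lambda_n$ is continuous and compactly supported in $\Omega$. By lower semicontinuity, a small enough smooth function $\epsilon_n>0$ preserves \eqref{eq:greedy}.

The total weight $\lambda$ is a locally finite sum of smooth terms and is positive everywhere. The identity follows from \eqref{eq:greedy} by monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Put $v=\sqrt\pi$ and write $k=n+\vartheta$, with $n$ an integer and $0\le\vartheta<1$. Define
\[
\mathsf e(y)=\int\frac{|v^{(n)}(y)-v^{(n)}(y')|^2}{|y-y'|^{1+2\vartheta}}\,dy'
\]
if $\vartheta>0$, and $\mathsf e=|v^{(n)}|^2$ if $\vartheta=0$. If $k>1$, add $|(\pi^{1/(2k)})'|^{2k}$ to $\mathsf e$. Then $\int\mathsf e\le C\F(\pi)$. Call a compact interval $I\subset\Omega$ good if
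\begin{equation}\label{eq:good}
|I|\le1\qquad\text{and}\qquad|I|^{2k-1}\int_I\mathsf e\le\min_I\pi .
\end{equation}
Since $2k>1$, subintervals of good intervals are good, and so are all sufficiently short intervals in a given compact subset of $\Omega$.

On a good interval, $\max_I\pi\le C\min_I\pi$. For $k\le1$ this is Morrey's inequality applied to $v$, and for $k>1$ it is H\"older's inequality applied to $(\pi^{1/(2k)})'$. After rescaling $I$ to $(-1,1)$, the function $v/\min_Iv$ is bounded and has bounded seminorm of order $k$. It is therefore bounded in $H^k(-1,1)$. This space is an algebra, so the same holds for $\pi/\min_I\pi$.

Let $\rho(y)$ be the largest radius of a good interval centered at $y$. The maximum exists because $\pi\ge\pi(y)/C$ on all such intervals. The subinterval property shows that $\rho$ is $1$-Lipschitz, and i) has just been proved.

For ii), start from a point in a component of $\Omega$ and lay consecutive good intervals in both directions, each as long as possible. They cannot accumulate inside $\Omega$, so they form a tiling $(I_i)_{i\in\mathbb Z}$ of the component. Each $I_i$ satisfies one of the conditions \eqref{eq:good} with equality. With $\pi_i=\min_{I_i}\pi$, this gives
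\begin{equation}\label{eq:tile}
\pi_i|I_i|^{1-2k}\le\int_{I_i}(\pi+\mathsf e).
\end{equation}
Let $L_i$ be the smallest length among $I_{i-1},I_i,I_{i+1}$. On the union of these three intervals, $\pi\asymp\pi_i$ and the integral of $\mathsf e$ is at most $C\pi_iL_i^{1-2k}$. Hence $\rho\ge cL_i$ on $I_i$. Also, $\rho(y)\ge\operatorname{dist}(y,\partial I_i)$ there. Consequently,
\[
\int_{I_i}\pi\rho^{-2k}\le C\pi_iL_i^{1-2k}\le C\sum_{|l-i|\le1}\pi_l|I_l|^{1-2k}.
\]
Sum over $i$ and over the components, and use \eqref{eq:tile}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:driver}]
Take a homogeneous Poisson process and keep the points that have no other point within distance two. At each of them place a fixed smooth bump of height one and radius one, multiplied by an independent uniform variable on $(0,1)$. Call the result a bump field. It takes values in $[0,1]$ and has deterministically bounded derivatives. Its marginal consists of an atom at zero and a nontrivial absolutely continuous part.

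Let $Z_0=\sum_{n\ge1}n^{-2}\zeta_n'$, where the $\zeta_n'$ are independent bump fields of intensity one. The characteristic function of $\zeta_1'(0)$ is bounded away from one in modulus on $|\omega|\ge1$. That of $Z_0(0)$ is therefore $O(e^{-c\sqrt{|\omega|}})$, and $Z_0(0)$ has a smooth density supported in $[0,2]$.

Take further independent bump fields $\zeta_n$ of intensity $2^{-n}$, and fix $c_1\in(0,1)$ with $P(\zeta_{n+1}(0)>1/2)\ge c_12^{-n}$ for all $n\ge0$. Choose numbers $A_n>2(2+A_1+\dots+A_{n-1})$ so large that
\begin{equation}\label{eq:An}
\sup_yP\big(\zeta_n(0)>0,\ y\le A_n\zeta_n(0)\le y+2\big)\le2^{-n}\varepsilon(1-c_12^{-n}).
\end{equation}
Set
\[
Z(s)=Z_0(s)+\sum_{n\ge1}A_n\,\zeta_n\big(s/(2^nA_n)\big).
\]
By the Borel-Cantelli lemma, the sum is almost surely locally finite. The derivatives of $Z$ of orders $1,\dots,m$ are bounded by a constant. The c.d.f.\ $F$ of $Z(0)$ is smooth and less than one everywhere, and for $1\le i\le m$,
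\[
|F^{(i)}(z)|\le C\,P\Big(z-2\le\sum_lA_l\zeta_l(0)\le z\Big).
\]
Suppose that $A_n/2\le z\le A_{n+1}/2$. Then $F(z)\le1-c_12^{-n}$, and the last event forces $\zeta_l(0)>0$ for some $l\ge n$. A union bound, independence and \eqref{eq:An} give $|F^{(i)}(z)|\le C\varepsilon(F(z))$. For $z\le A_1/2$ we have $\varepsilon(F(z))\ge\varepsilon(1-c_1)$, so the same bound holds with a constant that depends on $\varepsilon$. The process $V(s)=F(Z(s/R))$, for $R$ large enough, has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
\textbf{i)} Suppose first that $\Omega=\{\pi>0\}$ is an interval. Apply Lemma \ref{lem:curve} without a parameter. Integrating in $y$ shows that $\lambda$ is a probability density on $[0,\infty)$. Since $\lambda$ is smooth and positive, its quantile function $\mathsf r$ is smooth on $[0,1)$. Let $V=\Phi(Z)$, where $Z$ is a smooth, stationary, mixing GP with standard normal marginal, independent of the layers. Define $Y$ by \eqref{eq:block}, with $(U(s),J(s))$ equal to the point of the curve with parameter $\mathsf r(V(s))$. Then $Y$ is stationary and mixing, with marginal $\pi$. Given $V$, its law on each cube is absolutely continuous by Lemma \ref{lem:block}, so $Y$ is dominated.

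In general, $\Omega$ is a countable union of disjoint open intervals. Apply the construction to the normalized restriction of $\pi$ to each of them, and mix the resulting laws.

\textbf{ii)} Let $S=[0,1]^d$ and $R=d\mathcal P_S/d\mathcal G_S$. By stationarity,
\[
\pi(A)=E\Big[R(G)\int_S\mathbf 1_A(G(s))\,ds\Big].
\]
Suppose that $d\ge2$ or $\nu<1$. We use the second moment argument for occupation densities \citep[see][]{geman}. The covariance $K$ of $G$ satisfies $1-K(s)^2\ge c|s|^{2\min(\nu,1)}$ for $|s|\le\sqrt d$. Hence $(1-K(s-s')^2)^{-1/2}$ is integrable on $S\times S$. Put $L_t(y)=\int_S\phi_t(y-G(s))\,ds$. Then $E[L_t(y)L_{t'}(y')]$ is the integral over $S\times S$ of a bivariate normal density, which is bounded by that integrable function. By dominated convergence, it extends continuously to all $t,t'\ge0$ and $y,y'\in\R$. Thus $L_t(y)$ converges in mean square as $t\to0$, locally uniformly in $y$, to a mean square continuous limit $L(y)\ge0$.

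It follows that, when $R$ is replaced by $\min(R,n)$, the measure displayed above has the continuous density $E[\min(R(G),n)L(y)]$. These densities increase to a density of $\pi$, which is therefore lower semicontinuous.

It remains to treat $d=1$ and $\nu>1$. Almost surely, $G$ is then $C^1$ and $G'\ne0$ almost everywhere. On each component of $\{s\in(0,1):G'(s)\ne0\}$, the occupation measure has a density that is continuous on an open interval and zero outside it. The sum of these densities is lower semicontinuous. By Fatou's lemma, so is its expectation with weight $R(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kl} i)]
Let $h<\infty$ and $\mu_j$ be as in Lemma \ref{lem:line}. We must show that $\F(\pi)\le C(1+h)$. Call a nonnegative sequence $(x_j)$ \emph{controlled} if $\sum_j2^{dj}x_j\le C(1+h)$. By Lemma \ref{lem:line}, the sequence
\[
\epsilon_j=\sigma_j^{-2}\,\mathcal W_2^2(\mu_{j+1},\mu_j*\phi_{v_j})
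\]
is controlled. Minkowski's inequality and Fatou's lemma give
\[
\Big(\int y^2\,d\pi\Big)^{1/2}\le\sum_j\big(\sqrt{v_j}+\sigma_j\sqrt{\epsilon_j}\big)\le C(1+h)^{1/2},
\]
which bounds the first term of \eqref{eq:F}.

\textbf{(a) Gaussian approximations.} Put $p_j=\mu_j*\phi_{t_j}$, so that $p_j\to\pi$ weakly. Let $(X,X')$ be an optimal coupling of $\mu_j*\phi_{v_j}$ and $\mu_{j+1}$. Then
\begin{equation}\label{eq:couple}
p_j(y)=E\,\phi_{t_{j+1}}(y-X),\qquad p_{j+1}(y)=E\,\phi_{t_{j+1}}(y-X').
\end{equation}
Convexity of the squared Hellinger distance gives $\|\sqrt{p_{j+1}}-\sqrt{p_j}\|_2^2\le C\epsilon_j$. Hence $\sqrt{p_j}$ converges in $L^2$, the law $\pi$ has a density, and
\[
\eta_j:=\|\sqrt\pi-\sqrt{p_j}\|_2^2\le C\Big(\sum_{i\ge j}\sqrt{\epsilon_i}\Big)^2 .
\]
By Young's convolution inequality for sequences, $(\eta_j)$ is controlled.

\textbf{(b) The mass near steep regions.} The logarithmic derivatives of $p_j$ are unbounded, and we next measure the extent of this. Let $\psi$ be the logistic density, so that $\psi(y)\asymp e^{-|y|}$ and $|\psi^{(n)}|\le C_n\psi$. Put $\psi_t(y)=t^{-1/2}\psi(y/\sqrt t)$ and
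\[
w_j=p_j*\psi_{t_j},\qquad B_j=\int(w_j-8p_j)_+\le1 .
\]
We claim that $(B_j)$ is controlled. The key inequality is
\begin{equation}\label{eq:kernel}
\phi_1*\psi_{a^2}\le\tfrac32\phi_1+Ce^{-c/a}\,\phi_1*\psi_1,\qquad0<a\le\tfrac14 .
\end{equation}
To prove it, let $Z$ have density $\psi$. For $|y|\le c/a$ we have $E\phi_1(y-aZ)\le\phi_1(y)Ee^{ayZ}\le\frac32\phi_1(y)$. For $|y|>c/a$ we have $E\phi_1(y-aZ)\le Ce^{-2|y|}Ee^{2a|Z|}\le Ce^{-c/a}e^{-|y|}$, and $\phi_1*\psi_1(y)\ge ce^{-|y|}$.

For a large integer $L$, rescaling \eqref{eq:kernel} and convolving with $\mu_j$ gives
\[
p_j*\psi_{t_{j+L}}\le\tfrac32p_j+\vartheta_Lw_j,\qquad\vartheta_L=C\exp(-c2^{\nu L}).
\]
Fix $L$ with $16\vartheta_L2^{dL}\le1$. Put $\zeta=(\sqrt{p_j}-\sqrt{p_{j+L}})^2$, so that $p_{j+L}\le2p_j+2\zeta$ and $p_j\le2p_{j+L}+2\zeta$. Then
\begin{align*}
w_{j+L}-8p_{j+L}&\le(3p_j+2\vartheta_Lw_j+2\zeta*\psi_{t_{j+L}})-(4p_j-8\zeta)\\
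&\le2\vartheta_L(w_j-8p_j)+2\zeta*\psi_{t_{j+L}}+8\zeta .
\end{align*}
Therefore $B_{j+L}\le2\vartheta_LB_j+20(\eta_j+\eta_{j+L})$. Multiply by $2^{d(j+L)}$ and sum over $j\le N$. The first term on the right is absorbed by the left side, up to a constant. Letting $N\to\infty$ proves the claim.

\textbf{(c) Approximations with bounded logarithmic derivatives.} Define
\[
r_j=(w_j-8p_j)_+*\psi_{t_j},\qquad q_j=p_j+r_j .
\]
Since $\int r_j=B_j$, the sequence $\|\sqrt\pi-\sqrt{q_j}\|_2^2$ is controlled. From $|\phi_1^{(n)}|\le C_n\phi_1*\psi_1$ and $|\psi^{(n)}|\le C_n\psi$, we get
\[
|p_j^{(n)}|+|w_j^{(n)}|\le C_n\sigma_j^{-n}w_j,\qquad|r_j^{(n)}|\le C_n\sigma_j^{-n}r_j .
\]
If $w_j(y)\ge16p_j(y)$, the case $n=1$ shows that $w_j-8p_j\ge w_j(y)/4$ within distance $c\sigma_j$ of $y$, so that $r_j(y)\ge cw_j(y)$. Thus $w_j\le Cq_j$ everywhere, and
\begin{equation}\label{eq:cone}
|q_j^{(n)}|\le C_n\sigma_j^{-n}q_j .
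\end{equation}

With the coupling of \eqref{eq:couple}, put
\[
e_j(y)=E\Big[\min\big(1,|X-X'|^2/\sigma_j^2\big)\big(\psi_{t_{j+1}}(y-X)+\psi_{t_{j+1}}(y-X')\big)\Big],
\]
so that $\int e_j\le2\epsilon_j$. Without the factor $\min(\cdot)$, the expectation is at most $C(w_j+w_{j+1})$. We also have the elementary bound
\[
t^{n/2}|\phi_t^{(n)}(x)-\phi_t^{(n)}(x')|\le C_n\min\big(1,|x-x'|/\sqrt t\big)\big(\psi_t(x)+\psi_t(x')\big).
\]
By \eqref{eq:couple} and the Cauchy-Schwarz inequality,
\[
\sigma_j^{2n}|(p_{j+1}-p_j)^{(n)}|^2\le C_ne_j(w_j+w_{j+1})\le C_ne_j(q_j+q_{j+1}).
\]
Define the relative increment
\[
\delta_j=\frac{1}{q_j+q_{j+1}}\sum_{n=0}^{n_0}\sigma_j^n|(q_{j+1}-q_j)^{(n)}| .
\]
By \eqref{eq:cone}, $\delta_j\le C$. The preceding bounds give $\delta_j^2(q_j+q_{j+1})\le C(e_j+r_j+r_{j+1})$. Hence
\begin{equation}\label{eq:delta}
\int\delta_j^2(q_j+q_{j+1})\quad\text{is controlled.}
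\end{equation}

\textbf{(d) The Sobolev term.} Let $\Psi(x_0,\dots,x_{n_0})$ be smooth on $\{x_0>0\}$ and positively homogeneous of degree $a\in[0,1]$. On a cone $\{x_0>0,\ |x_n|\le Cx_0\text{ for all }n\}$, it satisfies
\begin{equation}\label{eq:hom}
|\Psi(x)-\Psi(x')|\le C_\Psi(x_0+x_0')^{a-1}|x-x'| .
\end{equation}
Indeed, if $x_0$ and $x_0'$ are within a factor two of each other, this is the mean value theorem. Otherwise $|x-x'|\ge(x_0+x_0')/3$, and we use $|\Psi(x)|\le C_\Psi x_0^a$.

The quantity $\sigma_j^n(\sqrt q)^{(n)}$, for $n\le n_0$, is such a function of $(q,\sigma_jq',\dots,\sigma_j^{n_0}q^{(n_0)})$, with $a=1/2$. By \eqref{eq:cone} and \eqref{eq:hom}, the function $u_j=\sqrt{q_{j+1}}-\sqrt{q_j}$ satisfies
\[
\|u_j\|_2^2+\sigma_j^{2n_0}\|u_j^{(n_0)}\|_2^2\le C\int\delta_j^2(q_j+q_{j+1}).
\]
Since $0<k<n_0$, we have $\sum_j\sigma_j^{2k}/(1+|\sigma_j\omega|^{2n_0})\le C(1+|\omega|)^{-2k}$. The Cauchy-Schwarz inequality on the Fourier side and \eqref{eq:delta} now give
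\[
\Big\|\sum_ju_j\Big\|_{H^k}^2\le C\sum_j\sigma_j^{-2k}\big(\|u_j\|_2^2+\sigma_j^{2n_0}\|u_j^{(n_0)}\|_2^2\big)\le C(1+h).
\]
Finally, $\sqrt\pi=\sqrt{q_0}+\sum_ju_j$ in $L^2$, and $\|\sqrt{q_0}\|_{H^{n_0}}\le C$ by \eqref{eq:cone}.

\textbf{(e) The score term.} Let $k>1$. Applying \eqref{eq:hom} to $x_1/x_0$, with $a=0$, gives
\[
|(\log q_N)'|\le C+C\sum_{j<N}\delta_j/\sigma_j .
\]
At a fixed point $y$, define $A\ge0$ by $A^{2k}=\sum_{j<N}\sigma_j^{-2k}\delta_j^2$. Then $\delta_j\le\min(C,(A\sigma_j)^k)$. Splitting the sum at $\sigma_j=1/A$ and using $k>1$ gives $\sum_{j<N}\delta_j/\sigma_j\le CA$. Therefore
\[
\int|(\log q_N)'|^{2k}q_N\le C+C\sum_{j<N}2^{dj}\int\delta_j^2q_N .
\]
Since $\delta_j\le C$ and $q_N\le2q_j+2(\sqrt{q_N}-\sqrt{q_j})^2$,
\[
\int\delta_j^2q_N\le2\int\delta_j^2q_j+C\|\sqrt\pi-\sqrt{q_j}\|_2^2+C\|\sqrt\pi-\sqrt{q_N}\|_2^2 .
\]
All three terms come from controlled sequences, and $\sum_{j<N}2^{dj}\le2^{dN}$. Thus $\|(q_N^{1/(2k)})'\|_{2k}^{2k}\le C(1+h)$ for all $N$. Since $q_N\to\pi$ in $L^1$, we have $q_N^{1/(2k)}\to\pi^{1/(2k)}$ in $L^{2k}$. Weak lower semicontinuity of the norm transfers the bound to $\pi$.
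\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kl} ii)]
Since $\nu<1$, we have $k>1/2$. Hence $\pi$ has a continuous version and Lemma \ref{lem:scale} applies. We treat the case in which $\Omega$ is an interval. Using only the Lipschitz property and part i) of that lemma, we construct a mixing process whose divergence per unit volume is at most a constant times
\[
\mathcal E=\int_\Omega(y^2+\rho(y)^{-2k})\,\pi(y)\,dy\ge1.
\]
Those properties are preserved when $\pi$ is restricted to a component of $\Omega$ and normalized. The general case then follows by mixing the laws obtained for the components, using convexity and part ii) of the lemma.

\textbf{(a) A first approximation.} We use the standard covering for a slowly varying scale \citep[Section 1.4]{hormander}. It provides points $z_i\in\Omega$, $i\ge1$, with the following properties, where $\ell_i=\rho(z_i)/10$ and $tQ_i=[z_i-t\ell_i,z_i+t\ell_i]$. The intervals $5Q_i$ have bounded overlap. There is a smooth partition of unity $\chi_i\ge0$ on $\Omega$, with $\chi_i$ supported in $Q_i$ and $|\chi_i^{(n)}|\le C_n\ell_i^{-n}$.

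On $5Q_i$ we have $\rho\asymp\ell_i$ and $\pi\asymp\pi(z_i)$. Put $a_i=c\,\pi(z_i)$, with $c$ so small that $\sum_ia_i\mathbf 1_{5Q_i}\le\pi/2$. Then
\begin{equation}\label{eq:sumQ}
\sum_ia_i\ell_i(z_i^2+\ell_i^{-2k})\le C\mathcal E .
\end{equation}
Let $\tau_i$, with values in $[0,1]$, be a rescaled copy of a fixed smooth function, equal to one on $3Q_i$ and supported in $4Q_i$. Let $J_i$ be the smallest integer with $\sigma_{J_i}\le\epsilon\ell_i$. Here $\epsilon>0$ is a small constant depending only on $G$. The constants in (a)--(d) do not depend on $\epsilon$.

For small $\epsilon$, we have $C_0\sigma_{J_i}\le\ell_i/4$, so the segments $4Q_i\times\{J_i\}$ lie in $\mathcal A_\Omega$. Choose a smooth curve $(u(r),J(r))_{r\ge0}$ in $\mathcal A_\Omega$ that traverses the $i$th segment at unit speed during a parameter interval $I_i$. These intervals occur in order, each preceded by a gap of length one. Let $I_i'\subset I_i$ be the part where $u(r)\in3Q_i$.

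Choose a smooth weight $\lambda_*\ge0$ that vanishes exactly on $\bigcup_iI_i'$, and put $\pi_*=\int b_{J(r)}(\cdot-u(r))\lambda_*(r)\,dr$. The weight is a sum of bumps, one for each complementary interval. Each bump contributes a smooth function with compact support in $\Omega$. Scaling the bumps down separately, we can ensure that
\begin{equation}\label{eq:conn}
\sum_{n\le n_0}|\pi_*^{(n)}|\le\pi/2,\qquad\int(u(r)^2+2^{dJ(r)})\lambda_*(r)\,dr\le1 .
\end{equation}
Define
\[
\pi_0=\pi_*+\sum_ia_i\,\tau_i*b_{J_i},\qquad f_i=\chi_i(\pi-\pi_0)/a_i .
\]
Then $\pi_0\le\pi$, and $|\pi_0^{(n)}|\le Ca_i\ell_i^{-n}$ on $Q_i$ for $n\le n_0$. Together with Lemma \ref{lem:scale} i), this gives
\begin{equation}\label{eq:fi}
\pi=\pi_0+\sum_ia_if_i,\quad f_i\ge0,\quad\operatorname{supp}f_i\subset Q_i,\quad\|f_i(z_i+\ell_i\,\cdot)\|_{H^k}\le C .
\end{equation}

\textbf{(b) Expansion of the remainder along the scales.} In (b) and (c) we fix $i$ and omit it from the notation. Define $R_J=f$ and, for $j\ge J$,
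\[
g_j=\kappa_j*R_j,\qquad R_{j+1}=R_j-\kappa_j*g_j .
\]
The radii of the supports of the $\kappa_j$ sum to at most $C\sigma_J$. For small $\epsilon$, all these functions are therefore supported in $\frac32Q$. Since $0\le1-\widehat\kappa_j^2\le\min(1,t_j\omega^2)$,
\begin{equation}\label{eq:Rhat}
|\widehat R_j(\omega)|\le C|\widehat f(\omega)|\min(1,|\sigma_j\omega|)^{2\min(j-J,\,n_0)} .
\end{equation}
As $\widehat f$ is integrable, $R_j\to0$ uniformly. The first term satisfies $g_J\ge0$ and $|g_J^{(n)}|\le C_n\sigma_J^{-n}$. For $j>J$, the function $g_j$ has integral zero, so it has a smooth primitive $H_j$ supported in $\frac32Q$. Put
\[
H_j^*=\sum_{n=0}^{m+1}\sigma_j^{n-1}|H_j^{(n)}| .
\]
Fix $0<\varsigma<\min(1,k-1/2)$. We claim that
\begin{equation}\label{eq:H}
\sum_{j>J}\|H_j^*\|_\infty\le C\epsilon^\varsigma,\qquad
\sum_{j>J}\sigma_j^{-2k}\|H_j^*\|_2^2\le C\ell\,\sigma_J^{-2k}.
\end{equation}
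By \eqref{eq:Rhat} and the decay of $\widehat\kappa_j$, the Fourier transform of $\sigma_j^{n-1}H_j^{(n)}$ is bounded by
\[
C|\widehat f(\omega)|\min(1,|\sigma_j\omega|)^{2\min(j-J,\,n_0)-1}.
\]
By \eqref{eq:fi} and the Cauchy-Schwarz inequality, $\|H_j^*\|_\infty\le C\int|\widehat f|\,|\sigma_j\omega|^\varsigma\le C(\sigma_j/\ell)^\varsigma$. This proves the first bound. In the second, the terms with $j<J+n_0$ contribute at most $C\sigma_J^{-2k}\|f\|_2^2\le C\ell\sigma_J^{-2k}$. For the others we use
\[
\sum_j\sigma_j^{-2k}\min(1,|\sigma_j\omega|)^{4n_0-2}\le C|\omega|^{2k},
\]
which holds because $4n_0-2>2k$. They contribute at most $C\int|\widehat f|^2|\omega|^{2k}\le C\ell^{1-2k}$, and \eqref{eq:H} follows.

\textbf{(c) Monotone maps.} Set $\mu_J=\mathbf 1_{3Q}+g_J$. For $j>J$, let $\tilde\mu_j$ be the convolution of $\mu_{j-1}$ with the law of $G_{j-1}^J(0)$, and set $\mu_j=\tilde\mu_j+g_j$. By induction,
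\begin{equation}\label{eq:tele}
\mu_j*\kappa_j=\mathbf 1_{3Q}*b_J+f-R_{j+1}.
\end{equation}
On $2Q$, the function $\mu_j$ equals one plus a sum of convolutions of $g_J,\dots,g_j$ with probability measures. The same holds for $\tilde\mu_j$, without $g_j$. By \eqref{eq:H}, for small $\epsilon$,
\[
\mu_j\ge\tfrac12,\qquad\tilde\mu_j\ge\tfrac12,\qquad|\mu_j^{(n)}|\le C\sigma_j^{-n}\quad(0\le n\le m)\qquad\text{on }2Q .
\]
Outside $\frac32Q$ we have $\mu_j=\tilde\mu_j$. By induction, both are nonnegative everywhere, and they have the same mass.

Let $M_j$ be a primitive of $\mu_j$, so that $M_j-H_j$ is a primitive of $\tilde\mu_j$. Define $T_j=M_j^{-1}\circ(M_j-H_j)$ on $2Q$, and let $T_j$ be the identity elsewhere. This smooth increasing map sends $\tilde\mu_j$ to $\mu_j$ and is the identity outside $\frac32Q$. On $2Q$,
\[
T_j(y)-y=-H_j(y)\int_0^1(M_j^{-1})'\big(M_j(y)-tH_j(y)\big)\,dt .
\]
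For $0\le n\le m$, the $n$th derivative of the integral is bounded by $C\sigma_j^{-n}$. Hence, pointwise,
\begin{equation}\label{eq:T}
\sum_{n=0}^m\sigma_j^{n-1}|(T_j-\mathrm{id})^{(n)}|\le CH_j^* .
\end{equation}
Put $T_J=\mathrm{id}$. By \eqref{eq:H}, \eqref{eq:T} and $\nu<1$, we can now fix $\epsilon$ so small that
\begin{equation}\label{eq:slope}
\prod_{j\ge J}\inf T_j'\ge\tfrac12,\qquad2^{\nu-1}\sup T_j'\le\vartheta:=2^{(\nu-1)/2}<1\quad\text{for all }j .
\end{equation}

\textbf{(d) The process and its marginal.} Give the curve the weight
\[
\lambda(r)=\lambda_*(r)+\sum_ia_i\,\mathbf 1_{I_i}(r)\,(\tau_i+f_i*b_{J_i})(u(r)).
\]
It is smooth and positive, and it has integral one by \eqref{eq:fi}. Its quantile function $\mathsf r$ is smooth on $[0,1)$. Let $V$ be given by Lemma \ref{lem:driver}, independent of the layers. Put $r(s)=\mathsf r(V(s))$, and let $(U(s),J(s))$ be the point of the curve with parameter $r(s)$. By the chain rule, the function $\varepsilon$ in that lemma can be chosen so that
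\begin{equation}\label{eq:slow}
|\partial^\beta J(s)|\le1,\qquad|\partial^\beta U(s)|\le\sigma_{J(s)},\qquad1\le|\beta|\le m .
\end{equation}

If $r(s)\notin\bigcup_iI_i'$, define $Y(s)$ by \eqref{eq:block}. If $r(s)\in I_i'$, use the maps attached to $i$ and set
\begin{equation}\label{eq:rec}
X_{J_i}(s)=U(s),\qquad X_{j+1}(s)=T_j(X_j(s))+G_j^{J_i}(s),\qquad Y(s)=\lim_jX_j(s).
\end{equation}
Thus $Y$ equals \eqref{eq:block} plus $\sum_jD_j'$. Here $D_j'(s)=(T_j-\mathrm{id})(X_j(s))$ if $r(s)\in I_i'$ and $j>J_i$, and $D_j'(s)=0$ otherwise. When $U(s)\notin2Q_i$, the iterates in \eqref{eq:rec} never enter $\frac32Q_i$, so all $D_j'(s)$ vanish. Each $D_j'$ is therefore smooth on $\R^d$. It is determined by $V$ and $G_0,\dots,G_{j-1}$. By \eqref{eq:H} and \eqref{eq:T}, $|D_j'|\le C\sigma_j$. It follows that $Y$ has continuous paths, and it is stationary and mixing.

On the event $\{r(s)\in I_i'\}$, the variable $U(s)$ has subprobability density $a_i\mu_{J_i}$. By independence of the layers, $T_j(X_j(s))$ has density $a_i\mu_j$ on this event. Letting $j\to\infty$ in \eqref{eq:tele}, we see that $Y(s)$ has density $a_i(\mathbf 1_{3Q_i}*b_{J_i}+f_i)$ on it. The rest of the curve contributes $\pi_*+\sum_ia_i(\tau_i-\mathbf 1_{3Q_i})*b_{J_i}$. The total is $\pi_0+\sum_ia_if_i=\pi$.

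\textbf{(e) The divergence.} Apply Lemma \ref{lem:drift} conditionally on $V$, with $D_0=U$ and $D_{j+1}=G_j^J-G_j+D_{j+1}'$. By convexity, stationarity and $|S^+|\le3^d|S|$, it suffices to show that $\sum_j2^{2\alpha j}E[D_j]_j^2(0)\le C\mathcal E$. All fields below are evaluated at the origin.

By \eqref{eq:slow} and Lemma \ref{lem:block} ii), the terms $U$ and $G_j^J-G_j$ contribute at most
\[
C\int(u(r)^2+2^{dJ(r)})\lambda(r)\,dr\le C\mathcal E .
\]
Here we used \eqref{eq:sumQ}, \eqref{eq:conn} and $2^{dJ_i}\asymp\ell_i^{-2k}$.

For the terms $D_j'$, work on the event $\mathcal O_i=\{r(0)\in I_i',\ U(0)\in2Q_i\}$. Outside these events, all $[D_j']_j$ vanish. For $1\le n\le m$, put
\[
x_{j,n}=\max_{|\beta|=n}\frac{|\partial^\beta X_j|}{\sigma_j2^{jn}} .
\]
By \eqref{eq:slow}, $x_{J_i,n}\le1$. By \eqref{eq:T}, $|T_j^{(l)}|\le C\sigma_j^{1-l}$ for $2\le l\le m$. Differentiate \eqref{eq:rec} and use \eqref{eq:Nj} and \eqref{eq:slope}. Since $\sigma_j2^{jn}/(\sigma_{j+1}2^{(j+1)n})\le2^{\nu-1}$, we obtain
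\[
x_{j+1,n}\le\vartheta\,x_{j,n}+C\Big(1+\sum_{1\le l<n}x_{j,l}\Big)^n+C(1+N_j)^{m+1}.
\]
Let $\bar x_{j,n}\ge x_{j,n}$ solve this recursion with equality, starting from one. These variables depend on the layers and on $i$, but not on $V$. Since $\vartheta<1$, Minkowski's inequality and induction on $n$ show that each of their moments is bounded uniformly in $i$ and $j$. The chain rule and \eqref{eq:T} give
\[
[D_j']_j\le C\sigma_j\,H_j^*(X_j)\Big(1+\sum_n\bar x_{j,n}\Big)^m .
\]

Now condition on the layers. On $\mathcal O_i$, the variable $U(0)$ has density at most $Ca_i$. By \eqref{eq:slope}, $X_j$ is an increasing function of $U(0)$ with slope at least $1/2$. Hence $X_j$ also has conditional density at most $Ca_i$ on $\mathcal O_i$, and
\[
E\big([D_j']_j^2\,\mathbf 1_{\mathcal O_i}\big)\le C\sigma_j^2\,a_i\|H_j^*\|_2^2 .
\]
Multiply by $2^{2\alpha j}$ and sum over $j$ and $i$. By \eqref{eq:H} and \eqref{eq:sumQ}, the result is at most $C\sum_ia_i\ell_i^{1-2k}\le C\mathcal E$.
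\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdd}]
Use the finite-range layers of Section 3.1, and apply Lemma \ref{lem:curve}. For each $\theta$, the function $\lambda(\cdot,\theta)$ is a probability density. By the implicit function theorem, its quantile function $\mathsf r(v,\theta)$ is smooth on $(0,1)\times\R^q$. Let $V=\Phi(Z)$, where $Z$ is a smooth stationary GP with standard normal marginal and range at most $\Delta$. Take $Z$, $\Theta$ and the layers independent. Define $Y$ by \eqref{eq:block}, with $(U(s),J(s))$ equal to the point of the curve with parameter $\mathsf r(V(s),\Theta(s))$.

The pair $(Y,\Theta)$ is stationary, and it is mixing if $\Theta$ is. Lemma \ref{lem:block}, applied given $(V,\Theta)$, shows that $Y$ is dominated. Given $\Theta$, the variable $Y(s)$ has density $p(\cdot\mid\Theta(s))$. Since $J>1$, the layer $G_0$ is not used, so $Y(s)$ is a function of $\Theta(s)$ and the Gaussian vector $(Z(s),G_1(s),G_2(s),\dots)$. At $\Delta$-separated locations these vectors are jointly Gaussian and uncorrelated, hence independent.
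\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fam}]
Apply the finite-range decomposition to $\Xi$, and let $\Theta$ be its layer of index zero. Then $\Theta$ is smooth and mixing. The process $\Xi-\Theta$ is independent of $\Theta$, has range at most $\Delta$ and has variance $v>0$. Given $\Theta$, the values of the target at $\Delta$-separated locations are independent. Their conditional densities in cases a) and b) are, respectively,
\[
p(y\mid\theta)=E\,\phi_{vB_0^2}(y-A_0-B_0\theta),\qquad
p(y\mid\theta)=h(y)\,\frac{\phi_v(g(y)-\theta)}{\phi_1(g(y))}.
\]
Here $h$ is the density of $H$ and $g=\Phi^{-1}\circ H$, and the second expression is zero where $h=0$. The first is positive everywhere and is lower semicontinuous by Fatou's lemma. The second is lower semicontinuous and is positive exactly where $h$ is. Theorem \ref{thm:fdd} applies in both cases.
\end{proof}

\section{Examples of marginal distributions}

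Throughout, $0<\nu<1$, so that \eqref{eq:main} holds and $2k=d/\nu>1$.

\begin{enumerate}
\item The Student-t and skew-t distributions

With $n$ degrees of freedom, the density is the Student-t density times $2T(ay\sqrt{(n+1)/(n+y^2)})$, where $T$ is the Student-t c.d.f.\ with $n+1$ degrees of freedom. The argument of $T$ is bounded and has bounded derivatives. All derivatives of $\log\pi$ of positive order are therefore bounded, and the last two terms of \eqref{eq:F} are finite. The cost is finite exactly when $n>2$.

\item The skew-normal distribution

Let $\pi_a(y)=2\phi_1(y)\Phi(ay)$ with $a\ge1$; negative $a$ is symmetric. The derivative of $\sqrt\Phi$ is a Schwartz function, so $\|(\sqrt{\pi_a})^{(n)}\|_1\le C_na^{n-1}$ for $n\ge1$. The Fourier transform of $\sqrt{\pi_a}$ is thus bounded by $C_n(1+|\omega|)^{-1}(1+|\omega|/a)^{-n}$, which gives $\|\sqrt{\pi_a}\|_{H^k}^2\le Ca^{2k-1}$. The score is $-y+a(\phi_1/\Phi)(ay)$, and its absolute moment of order $2k$ is also at most $Ca^{2k-1}$. Conversely, $\sqrt{\pi_a(\cdot/a)}$ converges smoothly on $[-1,1]$ to a multiple of $\sqrt\Phi$, which is not a polynomial. Rescaling the seminorm of order $k$ gives $\|\sqrt{\pi_a}\|_{H^k}^2\ge ca^{2k-1}$. Hence $\mathcal I(\pi_a)\asymp a^{d/\nu-1}$ for large $a$.

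\item The gamma distribution

For shape $a$, the Fourier transform of $\sqrt\pi$ is a multiple of $(1/2+i\omega)^{-(a+1)/2}$. Thus $\sqrt\pi\in H^k$ exactly when $a>2k$. The score $(a-1)/y-1$ then has a finite absolute moment of order $2k$. The cost is finite exactly when $a>d/\nu$.

\item The Laplace distribution

The score is bounded, and the Fourier transform of $\sqrt\pi$ is a multiple of $(1+4\omega^2)^{-1}$. The cost is finite exactly when $2k<3$.

\item A smooth density with a zero

Let $\pi(y)=y^4\phi_1(y)/3$. Then $\sqrt\pi$ is a Schwartz function, so the first two terms of \eqref{eq:F} are finite for every $k$. The score behaves like $4/y$ near zero, so the third term is finite exactly when $2k<5$. With the exponential covariance, this marginal has finite cost in the plane and infinite cost in $\R^3$.
\end{enumerate}

\end{document}
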